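# Exactly When the Barker Proposal Is Robust to Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient-based Markov chain Monte Carlo usually require a Lipschitz gradient, and Langevin samplers can lose geometric ergodicity without one. The Barker proposal was designed to avoid this failure, but its geometric ergodicity has been established only under spherical symmetry. In this paper, we view it as a randomized SignSGD step and give an exact criterion. For convex potentials $U$ with a locally stable Hessian, and for their bounded Lipschitz perturbations, the unmodified algorithm is geometrically ergodic if and only if
$$\|\nabla^2U\|\le L_0+L_1\max_j\min\{|\partial_jU|,\ \partial^2_{jj}U\}$$
for some constants $L_0,L_1$. This confirms a conjecture of Livingstone and Zanella on exponential tails. It also shows that the algorithm is not geometrically ergodic for the centered Poisson random effects model, although the random walk is. Under coordinate-wise $(\boldsymbol L_0,\boldsymbol L_1)$-smoothness, we prove an inverse-polynomial spectral gap. With higher-order regularity, the gap is of order $d^{-1/2}$ up to logarithms, and this exponent is optimal.

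## 1 Introduction

Gradient-based samplers are standard tools for Bayesian learning in high dimension. For a target $\pi\propto e^{-U}$, their theory is well developed when $\nabla U$ is Lipschitz [4, 6, 12]. Many posteriors violate this assumption, including those of Poisson models. When the gradient grows faster than linearly, the Metropolis-adjusted Langevin algorithm (MALA) is not even geometrically ergodic [20].

Livingstone and Zanella [14] introduced the Barker proposal to combine the efficiency of gradient methods with the robustness of random walk Metropolis. Their ergodicity theorem assumes that $\pi$ is spherically symmetric outside a ball. For $\pi\propto\exp(-\alpha\|x\|^\beta)$, they expected geometric ergodicity also at $\beta=1$ and left that case open [14, Section 4.2]. Yet posteriors are rarely symmetric, and the algorithm itself depends on the coordinate system. This leaves a basic question: *for which targets does the Barker proposal have a spectral gap, and how large is it?*

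We answer it with an idea from optimization. Zhang et al. [24] relaxed smoothness to
$$\|\nabla^2U(x)\|\le L_0+L_1\|\nabla U(x)\|.\tag{1}$$
Crawshaw et al. [5] refined (1) to a coordinate-wise condition in order to analyze sign-based optimizers. Their key observation is a dichotomy. Sign steps have bounded length, so each partial derivative is either small or keeps its sign, however large the curvature is. The Barker proposal is a randomized sign step, and we show that its rejections are governed by the same dichotomy.

Our **first contribution** is a necessary and sufficient condition for geometric ergodicity (Theorem 1). It is implied by the coordinate-wise condition and is strictly stronger than (1). It settles the case $\beta=1$ and classifies two standard families of Poisson models.

Our **second contribution** is quantitative. The coordinate-wise condition gives an inverse-polynomial gap for every convex potential (Theorem 2). Additional regularity gives a gap of $\tilde\Omega(d^{-1/2})$, with the smoothness still unbounded (Theorem 3). This exponent cannot be improved. Without coordinate-wise control, the gap can be positive but exponentially small (Theorem 4).

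Section 2 reviews earlier work and Section 3 states the assumptions. Section 4 presents the algorithm and the results, Section 5 applies them, and Section 6 discusses their limits. Complete proofs are in the Appendix.

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\ell=\log(10d)$, $\psi(t)=\log(1+e^t)$, and $t^-=\max(-t,0)$. The density of $N(0,\sigma^2I)$, in any dimension, is $\nu$. For a move from $x$ to $y=x+z$, we set $g=\nabla U(x)$, $g'=\nabla U(y)$ and $H=\nabla^2U(x)$. The positive constants $c,C$ may change from line to line. They are absolute in Theorems 2–4 and their proofs. Elsewhere they may depend on the target and on $\sigma$.

## 2 Related Works

**The Barker Proposal** Besides ergodicity, [14] studies how the gap deteriorates when a coordinate is badly scaled. Vogrinc et al. [23] show that the expected squared jump distance scales as $d^{-1/3}$ for product targets at stationarity. Power and Vasdekis [17] survey this and other robust samplers. We know of no earlier necessary and sufficient condition on the target for this algorithm, and of no lower bound on its gap with explicit dimension dependence.

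**Convergence of Metropolis Algorithms** Roberts and Tweedie [21] showed that rejection probabilities approaching one rule out geometric ergodicity, and our negative results use this principle. Jarner and Hansen [7] gave tail conditions for the random walk. Its gap is of order $1/d$ on well-conditioned smooth targets [1], and recent work treats non-smooth [13] and steep [16] potentials. For MALA, see [4, 6, 12, 18]. Our passage from overlapping transitions to a gap is the conductance method of [15], as used in [1, 6]. Our Gaussian example follows the idea in [12] of testing a sampler near the mode.

**Sign Methods and Relaxed Smoothness** SignSGD was analyzed in [3], and under coordinate-wise relaxed smoothness in [5]. The dichotomy in [5] adapts an argument of Zou et al. [25]. We borrow the coordinate-wise condition and the dichotomy, while momentum plays no role here.

## 3 Settings and Preliminaries

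The target is a probability density $\pi\propto e^{-U-V}$ on $\mathbb R^d$. Throughout, $U$ is convex and continuously differentiable, and $V$ is bounded and Lipschitz. We set $\nabla V=0$ where $V$ is not differentiable. In Theorems 2–4 we take $V=0$.

For a $\pi$-reversible kernel $P$, define
$$\mathcal E(f)=\frac12\iint(f(y)-f(x))^2\,\pi(dx)P(x,dy),\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}.$$
The kernel is *geometrically ergodic* if there is $\varrho<1$ such that $\|P^t(x,\cdot)-\pi\|_{TV}\le M(x)\varrho^t$ for all $t$, with $M$ finite $\pi$-almost everywhere.

**Assumption 1.** $U$ is $C^2$, and for some $C_0\ge1$,
$$I+\nabla^2U(y)\preceq C_0\,(I+\nabla^2U(x))\qquad\text{whenever }\|y-x\|\le1.$$

This allows exponential growth of the Hessian. It holds for bounded Hessians, for $\|x\|^\beta$ with $\beta\ge2$, for $e^{\langle a,x\rangle}$, and for finite sums of such functions.

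**Assumption 2.** There are $\boldsymbol L_0,\boldsymbol L_1\in\mathbb R_+^d$ such that, for all $j$ and all $x,y$ with $\|y-x\|_\infty\le1/\|\boldsymbol L_1\|_\infty$,
$$|\partial_jU(y)-\partial_jU(x)|\le\big(L_{0,j}+L_{1,j}|\partial_jU(x)|\big)\|y-x\|_\infty.$$

This is the condition of [5] in the maximum norm. Their version with constants $(\boldsymbol L_0,\boldsymbol L_1)$ implies this one with $(\boldsymbol L_0,\sqrt d\,\boldsymbol L_1)$.

**Assumption 3.** $U(x)=W(x)+\sum_ju_j(x_j)$ is $m$-strongly convex, where $W$ and the $u_j$ are convex and $C^4$. For some $L\ge m$, the following hold everywhere:

- (a) $u_j''(x_j)\le L+\sqrt L\,|\partial_jU(x)|$.
- (b) $|u_j'''|\le\sqrt L\,(L+u_j'')$ and $|u_j''''|\le L(L+u_j'')$.
- (c) $\|\nabla^2W\|\le L$, $\ \|\nabla^3W[v,v',\cdot]\|\le L\sqrt{md}\,\|v\|_\infty\|v'\|_\infty$, and $|\nabla^4W[v,v,v,v]|\le L^2d\,\|v\|_\infty^4$.

Every Gaussian satisfies Assumption 3. So does the Markov random field $\sum_j\cosh x_j+\sum_{j\sim k}\log\cosh(x_j-x_k)$ on a graph of bounded degree, with $m=1$ and $L=O(1)$.

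We use two published facts.

- **(F1)** A $\pi$-irreducible reversible kernel is geometrically ergodic if and only if its operator norm on the mean-zero functions in $L^2(\pi)$ is less than one [19, 22].
- **(F2)** Let $\chi$ be the Cheeger constant of $\pi$. Every measurable partition $S_1,S_2,S_3$ satisfies $\pi(S_3)\ge\chi\,\mathrm{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$. We have $\chi>0$ for log-concave $\pi$ [9], and $\chi\ge\sqrt m/2$ for $m$-strongly log-concave $\pi$ [2].

## 4 The Barker Proposal as a Randomized SignSGD Algorithm

> **Algorithm 1** Metropolis–Hastings with the Barker proposal [14] *(one step from $x$, with scale $\sigma$)*
>
> 1. Draw $r_1,\dots,r_d$ independently, each distributed as $|N(0,\sigma^2)|$.
> 2. Independently for each $j$, set $z_j=r_j$ with probability $(1+e^{r_j\partial_j(U+V)(x)})^{-1}$, and $z_j=-r_j$ otherwise.
> 3. Let $y=x+z$ and $\Lambda=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$, where $q$ is the proposal density.
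> 4. Move to $y$ with probability $\min(1,e^\Lambda)$. Otherwise stay at $x$.

Denote this kernel by $P$, the proposal kernel by $Q$, and the probability of accepting from $x$ by $a(x)$. The step lengths do not depend on the gradient. When a partial derivative is large, its coordinate almost always takes a sign descent step.

**Lemma 1.** *If $V=0$, then $q(x,x+z)=2^d\nu(z)\exp(-\sum_j\psi(z_jg_j))$ and*
$$\Lambda=D+\sum_j\big[\psi(z_jg_j)-\psi(z_jg_j')\big],\qquad D:=U(x)-U(y)+\langle g',z\rangle\ge0.\tag{2}$$
*Adding $V$ changes $\log q$ and $\Lambda$ by at most $C(1+\|z\|)$.*

The sum in (2) compares the probabilities of drawing the *same* signs at $y$ and at $x$. For a convex potential, a move can therefore be rejected only if its signs have become less likely along the way.

### 4.1 Theoretical Convergence Analysis

**Theorem 1.** *Under Assumption 1, for every $\sigma>0$ the following are equivalent:*

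1. *$P$ is geometrically ergodic.*
2. *$\mathrm{Gap}(P)>0$.*
3. *There are $L_0,L_1>0$ such that for all $x$,*
$$\|\nabla^2U(x)\|\le L_0+L_1\max_j\min\big\{|\partial_jU(x)|,\ \partial^2_{jj}U(x)\big\}.\tag{$\star$}$$

*For random walk Metropolis with $N(0,\sigma^2I)$ increments, the weaker condition (1) is sufficient for geometric ergodicity.*

In words, wherever the curvature is large, some single coordinate must have both a comparable curvature and a partial derivative of at least that order. Assumption 2 implies $(\star)$: take the largest diagonal entry $H_{jj}$, and use $\|H\|\le dH_{jj}$ and $H_{jj}\le L_{0,j}+L_{1,j}|g_j|$. Controlling every coordinate also gives explicit rates.

**Theorem 2.** *Under Assumption 2, if $\sigma\le c\,\ell^{-3/2}\big(\sqrt{\|\boldsymbol L_0\|_1}+\|\boldsymbol L_1\|_1\big)^{-1}$, then*
$$\mathrm{Gap}(P)\ge c\min\{1,\chi^2\sigma^2\}/\ell.$$

**Theorem 3.** *Under Assumption 3, if $\sigma^2\le c/(L\sqrt d\,\ell^3)$, then $\mathrm{Gap}(P)\ge c\,m\sigma^2/\ell$. At the largest such $\sigma$,*
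$$\mathrm{Gap}(P)\ge\frac{c\,m}{L\sqrt d\,\ell^4}.$$

For the Markov random field of Section 3, this is $\tilde\Omega(d^{-1/2})$, whereas MALA is not geometrically ergodic at any step size [20]. The next result shows the limits of such bounds.

**Theorem 4.** *Let $d\ge2$, and let $\sigma>0$ be arbitrary.*

1. *For $U=\|x\|^2/2$, we have $\mathrm{Gap}(P)\le C\sqrt{\ell/d}$.*
2. *The strongly convex potential $U=\|x\|^2/2+\|x\|^4/4$ satisfies Assumption 1, condition (1) with constants $(4,3)$, and $(\star)$ with constants $(4,3\sqrt d)$. Nevertheless, $\mathrm{Gap}(P)\le2(3/4)^{(d-1)/2}$.*

**Remark 1** Assumption 1 and $(\star)$ are invariant under rescaling the coordinates. Neither tuning $\sigma$ nor a fixed diagonal preconditioner can repair a zero gap.

**Remark 2** By Theorem 4, the $d^{-1/3}$ scaling of the jump distance [23] is not the order of the spectral gap, even for Gaussians.

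The positive results rest on three lemmas.

**Lemma 2.** *For Algorithm 1 and for the Gaussian random walk, geometric ergodicity is equivalent to a positive gap. Moreover, $\mathrm{Gap}(P)\le2\operatorname{ess\,inf}_xa(x)$.*

**Lemma 3.** *Let $P$ be any $\pi$-reversible kernel with $P(x,dy)\ge p(x,y)dy$, where $p$ is bounded away from zero on compact sets. Suppose there are $R,v,b,p_0>0$ and, for $\|x\|>R$, subsets $B(x)$ of the unit ball, of volume $v$ and depending measurably on $x$, such that*
$$p(x,x+z)\ge p_0\quad\text{and}\quad U(x+z)\le U(x)-b\qquad\text{for all }z\in B(x).$$
*Then $\mathrm{Gap}(P)>0$.*

**Lemma 4.** *Let $V=0$ and $k=\lceil3\ell\rceil$. Suppose that $a(x)\ge1-1/(10k)$ for all $x$, and that*
$$\sum_j\left(\frac{\partial_jU(x+\delta)-\partial_jU(x)}{\sigma^{-1}+|\partial_jU(x)|}\right)^2\le\frac{\|\delta\|^2}{\sigma^2}\qquad\text{for all }x\text{ and }\|\delta\|\le\sigma/4.\tag{3}$$
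*Then $\mathrm{Gap}(P)\ge c\min\{1,\chi^2\sigma^2\}/\ell$.*

*Proof sketch of Theorems 1–3.* If $(\star)$ holds, consider proposals that move mainly along the coordinate it selects. That partial derivative keeps its sign, and its curvature makes $D$ large enough to pay for all other coordinates. Lemma 3 then applies. If $(\star)$ fails, the sum in (2) outweighs $D$ along a sequence of points, where the acceptance probability tends to zero.

For Theorems 2 and 3, we need almost all proposals to be accepted. We apply the dichotomy to every coordinate. A small partial derivative has small curvature. A large one has a stable sign, or produces a gain in $\Lambda$ that absorbs its Taylor errors. Lemma 4 turns these acceptance bounds into a gap. ∎

## 5 Examples

We now apply Theorem 1 to three families. Each statement holds for every $\sigma>0$.

**Corollary 1 (exponential power tails).** *For $\pi\propto\exp(-\alpha\|x\|^\beta)$ with $\alpha>0$ and $\beta\ge1$, Algorithm 1 is geometrically ergodic. This remains true after any bounded Lipschitz change of $\log\pi$.*

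**Corollary 2 (Poisson regression).** *Let*
$$U(x)=\sum_iw_ie^{\langle a_i,x\rangle}-\langle b,x\rangle+\frac12\sum_j\lambda_jx_j^2,$$
*with $w_i>0$, $\lambda_j\ge0$ and $e^{-U}$ integrable. Then Algorithm 1 is geometrically ergodic, for every design $(a_i)$.*

This includes the posteriors on which Johnson and Geyer [8] found that the curvature condition of [7] fails.

**Corollary 3 (latent Gaussian count models).** *Let*
$$U(x)=\frac12x^\top Ax+\sum_jw_je^{x_j}-\langle b,x\rangle,$$
*with $A\succ0$ and $w_j\ge0$. The Gaussian random walk is always geometrically ergodic. Algorithm 1 is geometrically ergodic if and only if every pair $j\ne k$ with $w_j>0$ and $A_{jk}\ne0$ satisfies $A_{jk}<0$ and $w_k>0$.*

Consider the random effects model with counts $\mathrm{Poisson}(e^{\eta_i})$, effects $\eta_i\sim N(\mu,\tau^2)$ for a fixed $\tau$, and a Gaussian prior on $\mu$. In the centered coordinates $(\mu,\eta)$, the variable $\mu$ is coupled to $\eta_i$ and has no exponential term. By Corollary 3, Algorithm 1 is not geometrically ergodic. In the non-centered coordinates $(\mu,(\eta-\mu)/\tau)$, Corollary 2 shows that it is.

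**Remark 3** Radial symmetry and convexity alone are not sufficient. For $U=\phi(\|x\|)$ and $d\ge2$, evaluating $(\star)$ on a coordinate axis gives $\phi'(r)/r\le L_0+L_1\phi''(r)$. Appendix A.5 gives a profile that satisfies Assumption 1 and violates this inequality. Any sufficient condition for radial targets, including that of [14, Section 4.2], must be read as excluding such profiles. We do not use that result.

## 6 Conclusion and Limitations

The Barker proposal chooses one sign per coordinate, and it tolerates unbounded curvature exactly when a suitable sign is stable. This viewpoint gives a criterion for geometric ergodicity that can be checked by hand, together with explicit spectral gaps for the unmodified algorithm.

**Limitations** First, Theorem 1 requires a locally stable Hessian and convexity up to a bounded Lipschitz perturbation. Second, we do not claim that the dimension dependence in Theorem 2 is optimal, and Theorems 3 and 4 match only up to logarithms. Third, our negative examples come from regions of small probability. They concern the spectral gap and are compatible with good performance from a warm start. Finally, we have treated only Gaussian step lengths.

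## References

[1] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.

[2] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

[4] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

[5] M. Crawshaw, M. Liu, F. Orabona, W. Zhang, Z. Zhuang. Robustness to unbounded smoothness of generalized SignSGD. *NeurIPS*, 2022.

[6] R. Dwivedi, Y. Chen, M. J. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.

[7] S. F. Jarner, E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.*, 2000.

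[8] L. T. Johnson, C. J. Geyer. Correction: Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *Ann. Statist.*, 2013.

[9] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[10] G. F. Lawler, A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

[11] L. Le Cam, G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Springer, 2000.

[12] Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.

[13] S. Liu, X. T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763, 2026.

[14] S. Livingstone, G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B*, 2022. arXiv:1908.11812.

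[15] L. Lovász. Hit-and-run mixes fast. *Math. Program.*, 1999.

[16] S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.

[17] S. Power, G. Vasdekis. Some aspects of robustness in modern Markov chain Monte Carlo. arXiv:2511.21563, 2025.

[18] Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

[19] G. O. Roberts, J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 1997.

[20] G. O. Roberts, R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.

[21] G. O. Roberts, R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 1996.

[22] G. O. Roberts, R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, 2001.

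[23] J. Vogrinc, S. Livingstone, G. Zanella. Optimal design of the Barker proposal and other locally balanced Metropolis–Hastings algorithms. *Biometrika*, 2023.

[24] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

[25] D. Zou, Y. Cao, Y. Li, Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. *ICLR*, 2023.

## A Appendix

### A.1 Properties of the Barker Kernel

*Proof of Lemma 1.* The formula for $q$ follows from Algorithm 1. It gives
$$\Lambda=U(x)-U(y)+\sum_j[\psi(z_jg_j)-\psi(-z_jg_j')].$$
Substituting $\psi(-t)=\psi(t)-t$ yields (2), and $D\ge0$ by convexity. The last claim holds because $\psi$ is 1-Lipschitz and $V,\nabla V$ are bounded. ∎

*Proof of Lemma 2.* By (F1), geometric ergodicity implies a positive gap. For the converse, we must keep the spectrum away from $-1$. Let
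$$\mathcal E^+(f)=\langle f,(I+P)f\rangle_\pi=\frac12\iint(f(x)+f(y))^2\,\pi(dx)P(x,dy).$$
Then $\mathcal E^+(f)\ge\mathcal E(|f|)\ge\mathrm{Gap}(P)\,\mathrm{Var}_\pi|f|$. For $x,y$ in the unit ball $K$ we have $P(x,dy)\ge c\,\pi(dy)$, so also $\mathcal E^+(f)\ge c\int_Kf^2d\pi$. Since
$$\pi(K)\,(\mathbb E_\pi|f|)^2\le2\int_Kf^2d\pi+2\,\mathrm{Var}_\pi|f|,$$
we obtain $\mathbb E_\pi f^2\le C\mathcal E^+(f)$, as required.

For the last claim, let $t>\operatorname{ess\,inf}a$ and choose $S\subseteq\{a\le t\}$ with $0<\pi(S)\le1/2$. Then $\mathcal E(1_S)\le t\pi(S)$ and $\mathrm{Var}_\pi1_S\ge\pi(S)/2$. ∎

When $V=0$, the function $a$ is continuous by dominated convergence. Hence $\mathrm{Gap}(P)\le2a(x)$ for every $x$.

### A.2 Proof of the Upper Bounds on the Gap

*Proof of Theorem 4.* **Part 1.** The test function $x_1$ gives $\mathrm{Gap}(P)\le\sigma^2/2$. At $x=0$, identity (2) gives $e^\Lambda=\prod_j1/\cosh(z_j^2/2)$. Hence $a(0)\le\exp(-cd\min\{\sigma^4,1\})$. Use the first bound when $\sigma^4\le C\ell/d$ and the second otherwise.

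**Part 2.** Here $g=(1+\|x\|^2)x$ and $H=(1+\|x\|^2)I+2xx^\top$, so Assumption 1 holds. If $\|x\|\le1$, then $\|H\|\le4$. Otherwise $\|H\|\le3(1+\|x\|^2)\le3\|g\|$, and the coordinate maximizing $|x_j|$ has $\min\{|g_j|,H_{jj}\}\ge(1+\|x\|^2)/\sqrt d$. This proves (1) and $(\star)$.

Now take $x=Re_1$ with $R\to\infty$. The probability that $z_1>0$ tends to zero. Fix $z$ with $z_1<0$, and put $S=\sum_{j\ge2}z_j^2$. In (2), we have $D/R^2\to(3z_1^2+S)/2$. The term $j=1$ tends to zero, and each term $j\ge2$ equals $-R^2z_j^2+o(R^2)$. Thus $\Lambda/R^2\to(3z_1^2-S)/2$. The magnitudes $|z_j|$ are independent half-normal variables, so
$$\limsup_{R\to\infty}a(Re_1)\le\mathbb P(3z_1^2\ge S)\le\mathbb E\,e^{-S/(6\sigma^2)}=(3/4)^{(d-1)/2}.\qquad∎$$

### A.3 Proof of Theorem 1

Since $U$ is convex and $e^{-U}$ is integrable, $U(x)\ge c\|x\|-C$. Convexity also gives $\|g\|\|x\|\ge U(x)-U(0)$. Therefore $\|g\|$ is bounded away from zero outside a ball.

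*Proof of Lemma 3.* Let $K=\{\|x\|\le R\}$. Draw $X_0\sim\pi$, and while $X_n\notin K$, draw $X_{n+1}$ uniformly from $X_n+B(X_n)$. The hitting time $\tau$ of $K$ is finite because $U$ is bounded below.

Fix $n\ge1$. Given $X_0=x$, the law of $X_n$ on the event $\{\tau\ge n\}$ has density at most $1/v$. It is supported on points $y$ with $\|y-x\|\le n$ and $U(y)\le U(x)-bn$. For such pairs, $\pi(x)\le Ce^{-bn}\pi(y)$. Integrating over $x$ gives
$$\mathbb P(X_n\in dy,\ \tau\ge n)\le b_n\,\pi(dy),\qquad b_n:=C(n+1)^de^{-bn}.$$
This also holds for $n=0$.

Let $f\in L^2(\pi)$, and let $\bar f$ be its $\pi$-average over $K$. Then
$$\mathbb E\big[(f(X_{n+1})-f(X_n))^21_{\tau>n}\big]\le\frac{2b_n}{p_0v}\,\mathcal E(f).$$
Because $p$ is bounded below on $K\times K$, we also have
$$\mathbb E(f(X_\tau)-\bar f)^2\le\Big(\sum_nb_n\Big)\int_K(f-\bar f)^2d\pi\le C\,\mathcal E(f).$$
Telescope along the path and apply Minkowski's inequality. Since $\sum_n\sqrt{b_n}<\infty$, we get $\mathrm{Var}_\pi f\le\mathbb E(f(X_0)-\bar f)^2\le C\mathcal E(f)$. ∎

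*Proof of Theorem 1.* Statements 1 and 2 are equivalent by Lemma 2. Write $h=1+\|H\|$. Below, $\Lambda$ and $q$ refer to $V=0$, and Lemma 1 accounts for $V$.

**Sufficiency of $(\star)$.** There are $R,\kappa>0$ such that every $x$ with $\|x\|>R$ has a coordinate $j$ satisfying
$$|g_j|\ge\kappa h,\qquad1+H_{jj}\ge\kappa h.\tag{4}$$
Indeed, if $\|H\|\le2L_0+1$, choose $j$ maximizing $|g_j|$. Otherwise, the maximizer in $(\star)$ has $\min\{|g_j|,H_{jj}\}\ge h/(2L_1)$. Break ties by the smallest index.

Let $\rho>0$ be sufficiently small in terms of $\kappa,C_0,d$. Define
$$B(x)=\big\{z:\ z_kg_k\le0\text{ for all }k,\quad\rho\le|z_j|\le2\rho,\quad|z_k|\le\rho^2\text{ for }k\ne j\big\},$$
where we require $z_k\le0$ if $g_k=0$. This box has volume $\rho^{2d-1}$. For $z\in B(x)$ we have $\|z\|\le3\rho\le1$. Assumption 1 gives $\|g'-g\|\le3C_0h\rho$ and
$$U(y)-U(x)\le-\kappa h\rho+5C_0h\rho^2\le-\kappa\rho/2.\tag{5}$$

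We now bound the terms of (2). Since $3C_0h\rho\le|g_j|$, coordinate $j$ keeps its sign, so $\psi(z_jg_j')\le\log2$. For $k\ne j$, we have $\psi(z_kg_k')\le\log2+3C_0h\rho^3$. The triangle inequality in the norm of $I+H$ gives
$$\sqrt{z^\top(I+H)z}\ge\rho\sqrt{\kappa h}-\rho^2\sqrt{dh}\ge\tfrac12\rho\sqrt{\kappa h}.$$
By Assumption 1 along the segment, $D\ge\kappa h\rho^2/(8C_0)-1$. Consequently,
$$\Lambda\ge h\rho^2\Big(\frac{\kappa}{8C_0}-3dC_0\rho\Big)-1-d\log2\ge-1-d\log2.$$
Every sign in $B(x)$ has probability at least $1/2$, so $q(x,x+z)\ge\nu(z)$ there. By Lemma 1, the density of accepted moves is bounded below on $x+B(x)$, uniformly in $x$, also in the presence of $V$. Lemma 3 and (5) give a positive gap.

**The random walk.** Under (1), the coordinate maximizing $|g_j|$ satisfies the first inequality in (4) outside a ball. This is all that (5) requires. The random walk accepts moves in $B(x)$ with probability at least $e^{-2\sup|V|}$, so Lemmas 3 and 2 apply.

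**Necessity of $(\star)$.** If $(\star)$ fails, there are points $x_n$ along which
$$h\to\infty,\qquad\min\{|g_j|,H_{jj}\}=o(h)\quad\text{for every }j.\tag{6}$$
Pass to a subsequence on which $H/h\to H_\infty$, a nonzero positive semidefinite matrix, and on which each $j$ satisfies $g_j=o(h)$ or $H_{jj}=o(h)$.

Fix $z$. By iterating Assumption 1, the matrices $I+\nabla^2U$ on the segment from $x_n$ to $x_n+z$ lie between $C_z^{-1}(I+H)$ and $C_z(I+H)$, with $C_z$ independent of $n$. We claim that for each $j$,
$$\psi(z_jg_j)-\psi(z_jg_j')\le-z_j(g_j'-g_j)+o(h).\tag{7}$$

*Case $g_j=o(h)$.* Use $\psi(z_jg_j)\le\log2+|z_jg_j|$ and $\psi(z_jg_j')\ge z_jg_j'$.

*Case $H_{jj}=o(h)$.* The Cauchy–Schwarz inequality for the Hessians along the segment gives
$$|g_j'-g_j|\le C_z\sqrt{(1+H_{jj})h}\,\|z\|=o(h).$$
Since $\psi$ is 1-Lipschitz, (7) follows.

Summing (7) in (2), we obtain
$$\Lambda\le-\big[U(y)-U(x_n)-\langle g,z\rangle\big]+o(h)\le-\frac{h}{2C_z}\,z^\top H_\infty z+o(h).$$
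Thus $\Lambda\to-\infty$ for almost every $z$. By Lemma 1, the acceptance probability for $U+V$ is at most
$$\bar a(x)=2^d\int\nu(z)\min\{1,e^{\Lambda+C(1+\|z\|)}\}\,dz.$$
Dominated convergence shows that $\bar a$ is continuous and that $\bar a(x_n)\to0$. Hence $\operatorname{ess\,inf}a=0$, and the gap is zero by Lemma 2. ∎

### A.4 Proof of Theorems 2 and 3

For large gradients, each coordinate of the proposal is almost half-normal, and its density almost has a jump. One-step overlap bounds then lose a power of $d$. We instead couple two chains over $k$ steps, preserving their signs.

*Proof of Lemma 4.* **Step 1: one proposal.** Let $x'=x+\delta$ with $\|\delta\|\le\sigma/4$, and in this step write $g'=\nabla U(x')$. Put
$$\epsilon_j=\frac{|\delta_j|}{\sigma},\qquad e_j=\frac{|g_j'-g_j|}{\sigma^{-1}+|g_j|}.$$
Both are at most $1/4$, the latter by (3). Define
$$T_j(t)=t-\delta_j\min\{1,|t|/\sigma\}.$$
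This is an increasing bijection of $\mathbb R$ with $|T_j(t)-t|\le\epsilon_j|t|$ and $|T_j'-1|\le\epsilon_j$ almost everywhere.

Let $f(u)=(1+e^u)^{-1/2}$. By a change of variables, the Hellinger distance between the law of $T_j(z_j)$ and that of the $j$-th increment proposed from $x'$ is
$$\sqrt2\,\Big\|\sqrt{\nu(t)}\,f(g_jt)-\sqrt{\nu(T_j(t))\,T_j'(t)}\,f(g_j'T_j(t))\Big\|_{L^2(dt)}.\tag{8}$$
The mean value theorem gives
$$\Big|\sqrt{\nu(t)}-\sqrt{\nu(T_j(t))T_j'(t)}\Big|\le C\epsilon_j(1+t^2/\sigma^2)\sqrt{\nu(3t/4)}.$$
Moreover,
$$|g_j'T_j(t)-g_jt|\le\epsilon_j|g_jt|+\tfrac54e_j\big(|g_jt|+|t|/\sigma\big)\le\tfrac9{16}|g_jt|+|t|/\sigma.$$
Since $|f'(u)|\le e^{-|u|/2}$, it follows that
$$|f(g_j'T_j(t))-f(g_jt)|\le C(\epsilon_j+e_j)\,e^{|t|/\sigma},$$
uniformly in $g_j$. As $f\le1$, (8) is at most $C(\epsilon_j+e_j)$.

Squared Hellinger distances are subadditive over products, and the Hellinger distance bounds total variation [11]. By (3), the law of $x'+T(z)$ is within $C\|\delta\|/\sigma$ of $Q(x',\cdot)$ in total variation.

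**Step 2: $k$ proposals.** Run a $Q$-chain $X_n$ from $x$, with increments $z_n$. Set $\delta_0=\delta$ and
$$\delta_{n+1,j}=\delta_{n,j}\big(1-\min\{1,|z_{n,j}|/\sigma\}\big).$$
The magnitudes $|z_{n,j}|$ are independent, and each exceeds $\sigma$ with probability at least $0.3$. Hence $\mathbb E\|\delta_n\|\le0.7^{n/2}\|\delta\|$ and $\mathbb P(\delta_k\ne0)\le d\,0.7^k\le1/10$.

By Step 1 and successive maximal couplings, there is a $Q$-chain from $x'$ that equals $X_n+\delta_n$ for all $n\le k$, except with probability $C\sum_n\mathbb E\|\delta_n\|/\sigma\le C\|\delta\|/\sigma$. Replacing $Q^k$ by $P^k$ costs at most $1/10$ at each starting point. Therefore
$$\|P^k(x,\cdot)-P^k(x',\cdot)\|_{TV}\le1/2\qquad\text{whenever }\|x-x'\|\le c\sigma.$$

**Step 3: conductance.** For a measurable set $S$, define
$$S_1=\{x\in S:P^k(x,S^c)<1/4\},\qquad S_2=\{x\in S^c:P^k(x,S)<1/4\},$$
and let $S_3$ be the rest of the space. Step 2 gives $\mathrm{dist}(S_1,S_2)\ge c\sigma$. By reversibility, $\int_SP^k(x,S^c)\,d\pi\ge\pi(S_3)/8$.

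Put $p=\min\{\pi(S),\pi(S^c)\}$. If $\pi(S_1)\le\pi(S)/2$ or $\pi(S_2)\le\pi(S^c)/2$, then $\pi(S_3)\ge p/2$. Otherwise, (F2) gives $\pi(S_3)\ge c\chi\sigma p$. So $P^k$ has conductance at least $c\min\{1,\chi\sigma\}$.

The gap of a reversible kernel is at least an absolute constant times its squared conductance [10]. Finally, $\mathrm{Gap}(P^k)\le k\,\mathrm{Gap}(P)$, because $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. ∎

In both remaining proofs, put $s=3\sigma\sqrt\ell$ and $\theta_j=r_j|g_j|$. A union bound gives $\mathbb P(\|r\|_\infty>s)\le1/(20k)$. The probability of rejecting a given proposal is at most $\Lambda^-$. It therefore suffices to verify (3) and
$$\mathbb E[\Lambda^-\mid r]\le\frac1{20k}\qquad\text{for all }x\text{ and all }\|r\|_\infty\le s.\tag{9}$$
From now on, expectations are over the signs only.

*Proof of Theorem 2.* Our choice of $\sigma$ ensures
$$s^2\|\boldsymbol L_0\|_1+s\|\boldsymbol L_1\|_1\le\frac1{60k}.$$
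By Assumption 2, the square root of the left side of (3) is at most $(\sigma\|\boldsymbol L_0\|_1+\|\boldsymbol L_1\|_1)\|\delta\|\le\|\delta\|/\sigma$. Assumption 2 also gives
$$|z_j(g_j'-g_j)|\le\Delta_j:=s^2L_{0,j}+sL_{1,j}\theta_j\le(1+\theta_j)/2.$$

We use $0\le\psi'(t)\le\min\{1,e^t\}$. If $z_jg_j=-\theta_j$, then $\psi(z_jg_j')-\psi(z_jg_j)\le\Delta_je^{(1-\theta_j)/2}$. The other sign has probability at most $e^{-\theta_j}$, and then the difference is at most $\Delta_j$. Since $D\ge0$,
$$\mathbb E\Lambda^-\le3\sum_j\Delta_je^{-\theta_j/2}\le3\big(s^2\|\boldsymbol L_0\|_1+s\|\boldsymbol L_1\|_1\big)\le\frac1{20k}.$$
Lemma 4 concludes the proof. ∎

*Proof of Theorem 3.* Rescale space so that $L=1$ and $m\le1$. Put $\varepsilon=sd^{1/4}$, so that $s\le\varepsilon\le c/\ell$ with $c$ as small as we wish. Write $h_j=u_j''(x_j)$ and $t_j=u_j'''(x_j)$.

By (b), the function $\log(1+u_j'')$ is 1-Lipschitz. Within distance $1/2$ of $x_j$, we thus have
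$$1+u_j''\le2(1+h_j)\le2(2+|g_j|).$$
Together with $\|\nabla^2W\|\le1$, this bounds the square root of the left side of (3) by $3\|\delta\|$. So (3) holds. To prove (9), we show that $\mathbb E\Lambda^-\le C\varepsilon$.

Define
$$\mu_j=\mathbb Ez_j=-r_j\tanh(r_jg_j/2),\qquad\xi=z-\mu,\qquad\Gamma=\mu^\top H\mu.$$
Then $\mathbb E\xi_j^2\le4r_j^2e^{-\theta_j}$, $\ \Gamma\ge m\|\mu\|^2$, and $\Gamma\ge\sum_jh_j\mu_j^2$.

**Step 1: the dichotomy.** Let
$$N_j=r_j^4(1+h_j)+r_j^4(1+h_j)^2e^{-\theta_j/2},\qquad N=\sum_jN_j.$$
For any fixed $\eta>0$ and all sufficiently small $s$, we claim that
$$N\le\eta\Gamma+C_\eta\varepsilon^4.\tag{10}$$
Fix a threshold $M\ge2$. If $h_j\le M$, then $N_j\le2(1+M)^2s^4$. If $h_j>M$, then (a) gives $|g_j|\ge h_j/2$. Using $\tanh(\theta/2)\ge\min\{\theta,1\}/3$, we get
$$\frac{N_j}{h_j\mu_j^2}\le\frac{2r_j^2+8\theta_j^2e^{-\theta_j/2}/|g_j|}{\tanh^2(\theta_j/2)}\le C\Big(s^2+\frac1M\Big).$$
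Choosing $M$ large and summing over $j$ proves (10).

We also need a consequence of convexity. For $0<w\le1/2$, Taylor's theorem and $u_j''\ge0$ give $0\le h_j-|t_j|w+(1+h_j)w^2$. Take $w=\frac12\sqrt{h_j/(1+h_j)}$, or let $w\to0$ if $h_j=0$. This yields $|t_j|\le3\sqrt{h_j(1+h_j)}$, and hence
$$\sum_j|t_j|r_j^2|\mu_j|\le3\sqrt{\Gamma N}.\tag{11}$$

**Step 2: expanding the acceptance ratio.** Let $F_j(v)=\log\cosh(r_jv/2)$. Since $\psi(t)=t/2+\log(2\cosh(t/2))$, identity (2) becomes
$$\Lambda=\Xi+\sum_j[F_j(g_j)-F_j(g_j')],$$
where
$$\Xi=U(x)-U(y)+\tfrac12\langle g+g',z\rangle=\frac12\int_0^1w(1-w)\,\nabla^3U(x+wz)[z,z,z]\,dw.$$

Split $g'-g=p+\tilde p$, with $p_j=u_j'(y_j)-u_j'(x_j)$ and $\tilde p=\nabla W(y)-\nabla W(x)$. Then
$$|p_j|\le2(1+h_j)r_j,\qquad r_j|p_j|\le1+\theta_j/2,\qquad\|\tilde p\|^2\le s^2d.$$
We have $F_j'(g_j)=-\mu_j/2$ and $0\le F_j''(v)\le r_j^2e^{-r_j|v|}$. In particular, $F_j''\le3r_j^2e^{-\theta_j/2}$ between $g_j$ and $g_j+p_j$. Expanding first in $p_j$ and then in $\tilde p_j$ gives
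$$F_j(g_j')-F_j(g_j)\le-\tfrac12\mu_j(p_j+\tilde p_j)+Cr_j^2\big(e^{-\theta_j/2}p_j^2+\tilde p_j^2\big).$$
Therefore
$$\Lambda\ge\Xi+\tfrac12\langle\mu,g'-g\rangle-C(N+\varepsilon^4).\tag{12}$$

Put $E=N+\varepsilon^4+\sqrt{\Gamma(N+\varepsilon^4)}$ and $\mathsf T=\nabla^3W(x)$. By (c), whenever $\|v\|_\infty,\|v'\|_\infty\le2s$, we have at every point
$$|\nabla^3W[v,v',\mu]|\le4\varepsilon^2\sqrt\Gamma.$$
Also, $p_j=h_jz_j+t_jr_j^2/2+O((1+h_j)r_j^3)$ and $z_j^3=r_j^2(\mu_j+\xi_j)$. With (11) and the fourth-derivative bounds, these give
$$\langle\mu,g'-g\rangle=\Gamma+\mu^\top H\xi+O(E),\qquad\Xi=\frac1{12}\sum_jt_jr_j^2\xi_j+\frac1{12}\mathsf T[\xi,\xi,\xi]+O(E).$$
Substitute these into (12). Young's inequality and (10), with a small absolute $\eta$, bound the total error by $\Gamma/4+C\varepsilon^4$. Thus
$$\Lambda\ge\frac\Gamma4+Y-C\varepsilon^4,\qquad Y:=\frac12\mu^\top H\xi+\frac1{12}\sum_jt_jr_j^2\xi_j+\frac1{12}\mathsf T[\xi,\xi,\xi].\tag{13}$$

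**Step 3: the fluctuation.** By independence, the part of $Y$ that is linear in $\xi$ has second moment at most
$$C\sum_j\big(h_j^2\mu_j^2+t_j^2r_j^4+(\nabla^2W(x)\mu)_j^2\big)r_j^2e^{-\theta_j}\le C(s\Gamma+s^2N+\varepsilon^4).$$
Here we used (a) in the form $h_jr_j^2e^{-\theta_j}\le(r_j^2+r_j\theta_j)e^{-\theta_j}\le2s$.

For the cubic part, averaging (c) over independent random sign vectors $v,v'$ shows that $\sum_{i,j,l}\mathsf T_{ijl}^2\le md$. Since $\mathbb E\xi_j^3=-2\mu_j(r_j^2-\mu_j^2)$,
$$|\mathbb E\,\mathsf T[\xi,\xi,\xi]|=\Big|\sum_j\mathsf T_{jjj}\,\mathbb E\xi_j^3\Big|\le2\varepsilon^2\sqrt\Gamma.$$
Let $\mathbf e_j$ be the $j$-th basis vector. Resampling $\xi_j$ changes $\mathsf T[\xi,\xi,\xi]$ by at most
$$C\big(s|\mathsf T[\xi,\xi,\mathbf e_j]|+s^2|\mathsf T[\xi,\mathbf e_j,\mathbf e_j]|+s^3|\mathsf T_{jjj}|\big).$$
The expected squares of these quantities sum to at most $Cs^6d$. For the first term this follows from (c), and for the other two from the bound on $\sum\mathsf T_{ijl}^2$. The Efron–Stein inequality therefore bounds the variance by $Cs^6d$. Altogether, using (10),
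$$\mathbb EY^2\le C(\varepsilon\Gamma+\varepsilon^4).$$

Finally, $|Y|\le\Gamma/4+\varepsilon+Y^2/(\Gamma+4\varepsilon)$. By (13),
$$\mathbb E\Lambda^-\le C\varepsilon^4+\varepsilon+\frac{\mathbb EY^2}{\Gamma+4\varepsilon}\le C\varepsilon.$$
This proves (9). Lemma 4 and (F2) give the theorem. ∎

### A.5 Details of the Examples

*Proof of Corollary 1.* For $1\le\beta\le2$, take $U=\alpha(1+\|x\|^2)^{\beta/2}$. It is convex with bounded Hessian, so Assumption 1 and $(\star)$ hold. The difference $\alpha\|x\|^\beta-U$ is bounded and Lipschitz, and we include it in $V$.

For $\beta>2$, take $U=\alpha\|x\|^\beta$. All eigenvalues of $H$ are of order $\|x\|^{\beta-2}$, and $\max_j|g_j|\ge\alpha\beta\|x\|^{\beta-1}/\sqrt d$. Both conditions again hold. ∎

*Proof of Corollary 2.* Assumption 1 holds, and we may discard any $a_i=0$. Suppose $(\star)$ fails, and take points $x_n$ as in (6). Along a subsequence, $w_ie^{\langle a_i,x_n\rangle}/h\to p_i\ge0$, with the $p_i$ not all zero. Put $v=\sum_ip_ia_i$. Whenever $p_i>0$, we have $\langle a_i,x_n\rangle\to\infty$. Hence $\langle v,x_n\rangle\to\infty$.

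If $v_j\ne0$, then $H_{jj}/h\to\sum_ip_ia_{ij}^2>0$, so (6) forces $g_j/h\to0$. This means that $\lambda_jx_{n,j}/h\to-v_j$, and so $v_jx_{n,j}<0$ for large $n$. Summing over $j$ gives $\langle v,x_n\rangle\le0$ for large $n$, a contradiction. ∎

*Proof of Corollary 3.* Assumption 1 holds. Strong convexity gives $\|x\|\le C(1+\|g\|)$. Hence $w_je^{x_j}\le|g_j|+C(1+\|x\|)\le C(1+\|g\|)$. This proves (1) and the claim about the random walk.

Suppose the stated condition on pairs holds. If all $w_j$ vanish, the Hessian is bounded. Otherwise, let $j$ maximize $x_j$ among the coordinates with $w_j>0$, and put $t=x_j$. Then $\|H\|\le C(1+e^t)$ and $H_{jj}\ge w_je^t$. For $t\ge0$, the condition gives $g_j\ge w_je^t-C(1+t)$. So $(\star)$ holds.

Conversely, suppose $w_j>0$ and $A_{jk}\ne0$, with $A_{jk}>0$ or $w_k=0$. Set $x_j=t$ and $x_k=-w_je^t/A_{jk}$, and set all other coordinates to zero. As $t\to\infty$, we have $\|H\|\ge w_je^t$ and $g_j=O(t)$, while $H_{ii}$ stays bounded for every $i\ne j$. So $(\star)$ fails. ∎

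**The profile in Remark 3** Let $\phi'(0)=0$ and $\phi''(r)=1+r\sin^2(\log(1+r))$. Integration shows that $\phi'(r)/r$ is of order $1+r$, whereas $\phi''(r)=1$ along an unbounded sequence. Thus $(\star)$ fails.

To check Assumption 1, let $r=\|x\|$ and let $v_\perp$ be the component of $v$ orthogonal to $x$. Up to constant factors,
$$v^\top(I+H)v\asymp(1+\phi''(r))\|v\|^2+r\|v_\perp\|^2.$$
The function $\sqrt{1+\phi''}$ is Lipschitz, and moving $x$ by at most one changes $\|v_\perp\|$ by at most $C\|v\|/(1+r)$. The right side therefore changes by at most a constant factor.
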